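# AN INVERSE-GRAM LOWER BOUND FOR GRADIENT-DEPENDENT ADVANTAGES IN GROUP POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equally rewarded responses have different score vectors, and a recent audit attributes most of the measured covariance of Group Relative Policy Optimization (GRPO) to this variation. We bound how much of it better advantages can remove. We consider finite policies with binary rewards, groups of $G$ responses, and at least $2G$ parameters. Each response receives one scalar weight, which may depend arbitrarily on all sampled rewards and gradients. We characterize the rules whose expected update is parallel to the success gradient under every policy. The characterization gives a variance lower bound at each policy, in terms of the inverse Gram matrix of the sampled scores. When distinct responses have nearly orthogonal scores and small individual probabilities, the best constant baseline is nearly optimal in this entire class. Optimized over its test function, the bound is exact whenever the scores satisfy only one linear relation. We also construct two sequences of policies with identical success rates and class-conditional score means and covariances. At group size eight, the smallest variance attainable by reweighting with GRPO's expected update tends to zero for one and to about 86.8% of GRPO's variance for the other. Under corresponding dimension and independence conditions, a lower bound also holds for adaptive allocation across prompts.

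## 1 Introduction

Finding the largest source of noise does not show that it can be removed. Anonymous (2026) decomposes the covariance of the GRPO update (Shao et al., 2024) into a success-count term and a within-class term. In that paper's audit, the second term has median shares of 97.8% and 82.4% for two models, measured in last-layer LoRA coordinates on mixed response pools at group size eight. A sampling allocation built from these measurements gives no reliable accuracy gain.

The measurements suggest a more direct use. GRPO gives all correct responses in a group the same advantage. A learner holding their gradients could instead discount large ones, compare them with a calibration pool, or solve a linear system in their Gram matrix. We study all such sequence-level rules together. The one requirement is that the expected update stay parallel to the success gradient under every policy, including policies for which the calibration is wrong.

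With at least $2G$ parameters, we show that every such rule consists of a leave-one-out gain, a leave-one-out baseline, and linear transfers of weight among the sampled responses (Theorem 1). The transfers are orthogonal in expectation to the vector that interpolates a centered function of the responses. This gives a finite-group lower bound (Theorem 3), which approaches the variance of the best constant baseline for diffuse policies with nearly orthogonal scores. Section 6 shows when the bound is exact and why the covariance decomposition cannot replace it. Section 7 treats adaptive allocation.

**Relation to optimality analyses.** Greensmith et al. (2004) analyze the variance-minimizing scalar baseline. Zhou et al. (2026) show, under their assumptions, that the unnormalized group estimator is asymptotically no worse than any baseline depending only on the prompt. Han & Hu (2026) compare group-mean and constant baselines at finite sample size. These results optimize within a specified baseline family. Our comparison class also contains weights that depend nonlinearly on a response's own gradient and on the gradients of its peers. We assume no continuity, boundedness, or rotation invariance of the weights, and take no large-group limit.

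## 2 Related work and estimator classes

**Unbiased estimators of zero.** Hoeffding (1977) characterizes symmetric unbiased estimators of zero under known moment constraints. For the constraint $\mathbb Es=0$, they are sums of terms $B(x_{-j})s_j$ with an unrestricted leave-one-out matrix $B$. This is the closest precedent for Theorem 1. Our addition is that, for an estimator in the span of the sampled scores, $B$ can be taken to be scalar modulo the span of the other scores. The polarization step in our proof is classical (Halmos, 1946), as is the use of statistics orthogonal to estimators of zero (Lehmann & Scheffé, 1950).

**Control variates and survey bounds.** Coordinate-wise baselines (Zhong et al., 2021) and the corrections of Zhao et al. (2026) generally leave the span of the sequence scores, so they lie outside our class. The bound of Godambe & Joshi (1965) is a precedent for restricting arbitrary estimators through unbiasedness alone. It concerns population totals and averages over a superpopulation model. Our bound concerns a vector estimator at one policy.

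**Measured gradient geometry.** O'Brien et al. (2026) report median per-prompt noise scales of hundreds to thousands of responses, and find little difference between the group mean and the minimum-variance baseline at trained checkpoints. Chang et al. (2026) report low-rank redundancy among sampled gradients. We therefore keep the dependence on collinearity explicit and do not assume that language-model scores are orthogonal.

## 3 Estimators and assumptions

Fix a prompt and $G\ge2$. An outcome is a reward–score pair $x=(r,s)\in\mathcal X=\{0,1\}\times\mathbb R^d$. A *policy* is a finitely supported law $P$ on $\mathcal X$ with $\mathbb Es=0$. Finite support holds for a finite vocabulary and a token ceiling. Conversely, each such law is realized at $\theta=0$ by $\pi_\theta(x)\propto P(x)e^{\langle\theta,s\rangle}$. A group $X_1,\dots,X_G$ is drawn i.i.d. from $P$.

Write $p=\Pr(r=1)$ and $q=1-p$. Let $\Delta$ be the difference of the class-conditional score means, and let $\Sigma_\pm$ be the class-conditional covariances. The success gradient is $a=\mathbb E[rs]=pq\Delta$. We assume $a\ne0$ at the policy where variance is evaluated.

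For $K$ successes, put $h=\sqrt{K(G-K)}/G$ and $m_G=\mathbb Eh$. The GRPO update is $\hat g_G=h(\bar s_+-\bar s_-)$, with value zero on unanimous groups (Bay & Yearick, 2026). Theorem 1 of Anonymous (2026) gives

$$
\mathbb E\hat g_G=\gamma_Ga,\qquad \gamma_G=\frac{m_G}{pq},\qquad 
\operatorname{tr}\operatorname{Cov}(\hat g_G)=\operatorname{Var}(h)\|\Delta\|^2+W_G, \tag{1}
$$

where the within-class term is

$$
W_G=\frac{(q-q^G)\operatorname{tr}\Sigma_++(p-p^G)\operatorname{tr}\Sigma_-}{G}.
$$

An *advantage rule* is a symmetric map $T:\mathcal X^G\to\mathbb R^d$ of the form

$$
T(x)=\frac1G\sum_iA_i(x_1,\dots,x_G)\,s_i,
$$

with arbitrary real weights. Symmetry loses nothing, since averaging over response orders preserves the mean and cannot increase variance. The rule is *aligned* if $\mathbb E_{P'}T$ is a scalar multiple of $a(P')$ for every policy $P'$. The multiple may depend on $P'$. GRPO, its unnormalized version, and REINFORCE with a constant baseline are aligned.

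At the policy $P$ under study, write $\mathbb ET=\gamma a$. For $\gamma\neq0$, define

$$
V(T)=\gamma^{-2}\operatorname{tr}\operatorname{Cov}(T),\qquad V^*=\inf\{V(T):T\text{ aligned},\ \gamma\ne0\}.
$$

The normalization removes the effect of rescaling the step size. The infimum includes rules designed with complete knowledge of $P$.

Let $\tau_\pm$ be the class-conditional means of $\|s\|^2$. The classical optimal constant baseline and its second moment are

$$
b_*=\frac{p\tau_+}{p\tau_++q\tau_-},\qquad 
J=\mathbb E[(r-b_*)^2\|s\|^2]=\frac{pq\,\tau_+\tau_-}{p\tau_++q\tau_-}. \tag{2}
$$

The rule $G^{-1}\sum_i(r_i-b_*)s_i$ has $V=(J-\|a\|^2)/G$.

## 4 Exact form of aligned advantage rules

Alignment permits more than leave-one-out baselines. For any function $\phi$, the weights $A_i=r_i+\phi(x_i)\sum_{j\ne i}\langle s_i,s_j\rangle$ have mean update $a$, although the correction to $A_i$ depends on $s_i$. The next result identifies every possibility. Write $x_{-j}$ for the group without response $j$.

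**Theorem 1 (Characterization).** *Let $d\ge2G$ and let $O\subset\mathcal X$ be finite. A map on $O^G$ is the restriction of an aligned advantage rule if and only if it can be written as*

$$
T(x)=\frac1G\sum_j\Big[\big(\alpha(x_{-j})r_j-b(x_{-j})\big)s_j+C(x_{-j})s_j\Big], \tag{3}
$$

*where the scalars $\alpha,b$ and the matrix $C$ are invariant under permutations of their arguments, and*

$$
\operatorname{range}C(x_{-j})\subseteq\operatorname{span}\{s_i:i\ne j\}.
$$

The proof is in Appendix A. It splits linear relations among scores into relations supported on planes. The dimension condition leaves two directions outside any $G-1$ such planes, and comparing these directions forces the baseline to be scalar.

Call a real function $y$ on the support of $P$ *interpolable* if, for every group from that support, the equations $\langle z,s_i\rangle=y(x_i)$ have a solution. Let $z_y$ be the solution of minimum norm. With Gram matrix $\Gamma_{ij}=\langle s_i,s_j\rangle$ and $\mathbf y=(y(x_i))_i$,

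$$
\|z_y\|^2=\mathbf y^\top\Gamma^+\mathbf y,
$$

where $\Gamma^+$ is the pseudoinverse. Call $P$ *$G$-independent* if every set of at most $G$ distinct outcomes has linearly independent scores. Every $y$ is then interpolable, since repeated outcomes only repeat an equation. This condition allows the number of outcomes to be much larger than $d$.

**Corollary 2 (Invariance of expected advantages).** *Let $d\ge2G$, and let $T$ be aligned with $\mathbb ET=\gamma a$. For every interpolable $y$ with $\mathbb Ey=0$,*

$$
\mathbb E\langle T,z_y\rangle=\gamma\,\mathbb E[ry]. \tag{4}
$$

*If $P$ is $G$-independent, there is a constant $\beta$ such that, for every outcome $x=(r,s)$ in its support,*

$$
\bar A(x):=\frac1G\sum_i\mathbb E[A_i\mid X_i=x]=\gamma r-\beta.
$$

*Proof.* Apply Theorem 1 on the support of $P$. Taking expectations in (3) gives $\gamma=\mathbb E\alpha$. The scalar part of term $j$ has inner product $(\alpha r_j-b)y(X_j)$ with $z_y$. By independence and $\mathbb Ey=0$, its expectation is $\gamma\mathbb E[ry]$.

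For the matrix part, the range condition lets us replace $z_y$ by its projection onto $\operatorname{span}\{s_i:i\ne j\}$. This projection is determined by the equations for $i\ne j$, so it depends only on $X_{-j}$. Given $X_{-j}$, the inner product is therefore linear in $s_j$ and has mean zero. This proves (4).

The left side of (4) also equals $\mathbb E[\bar Ay]$. Under $G$-independence, $\bar A-\gamma r$ is thus orthogonal to every centered function, and so is constant. □

At a $G$-independent policy, an aligned rule cannot favor one correct response over another on average. This includes favoring responses with smaller gradients or closer agreement with a reference direction.

## 5 Finite-group variance lower bound

The function $y_*=(r-b_*)\|s\|^2$ satisfies $\mathbb Ey_*=0$ and $\mathbb E[ry_*]=J$. Define the *collinearity factor*

$$
\kappa=\frac{\mathbb E[\mathbf y_*^\top\Gamma^+\mathbf y_*]}{GJ},
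$$

with $\kappa=\infty$ if $y_*$ is not interpolable. For $\lambda>0$, call a set of nonzero scores *$\lambda$-separated* if $\|\sum_ic_is_i\|^2\ge\lambda\sum_ic_i^2\|s_i\|^2$ for all coefficients $c_i$.

**Theorem 3 (Inverse-Gram bound).** *Let $d\ge2G$. For every nonzero, centered, interpolable $y$,*

$$
V^*\ge\frac{(\mathbb E[ry])^2}{\mathbb E[\mathbf y^\top\Gamma^+\mathbf y]}-\|a\|^2. \tag{5}
$$

*In particular,*

$$
\frac{J}{\kappa G}-\|a\|^2\le V^*\le\frac{J-\|a\|^2}{G}. \tag{6}
$$

*If the scores of every set of at most $G$ distinct outcomes are $\lambda$-separated, then $\kappa\le1/\lambda$. If all scores are nonzero, distinct outcomes have absolute score cosine at most $\varepsilon$, and each outcome has probability at most $\pi_{\max}$, then*

$$
(1-2G\varepsilon-G\pi_{\max})\frac JG\le V^*\le\frac JG. \tag{7}
$$

*Proof.* Cauchy–Schwarz in (4) gives $\gamma^2(\mathbb E[ry])^2\le\mathbb E\|T\|^2\,\mathbb E\|z_y\|^2$. Since $\mathbb E\|T\|^2=\gamma^2(V(T)+\|a\|^2)$, this proves (5). Taking $y=y_*$ gives the lower bound in (6), and the constant baseline gives the upper bound.

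Under separation, expand $z_y=\sum_xc_xs_x$ over the distinct sampled outcomes. Then

$$
\|z_y\|^2=\sum_xc_xy(x)\le\lambda^{-1/2}\|z_y\|\Big(\sum_x\frac{y(x)^2}{\|s_x\|^2}\Big)^{1/2}.
$$

Counting repetitions only increases the last sum, so

$$
\|z_y\|^2\le\frac1\lambda\sum_i\frac{y(X_i)^2}{\|s_i\|^2}. \tag{8}
$$

For $y_*$, the right side has expectation $GJ/\lambda$.

For (7), we may assume $2G\varepsilon<1$. The cosine condition gives separation with $\lambda=1-(G-1)\varepsilon$. With an independent copy $(r',s')$,

$$
\|a\|^2=\mathbb E[(r-b_*)(r'-b_*)\langle s,s'\rangle]\le(\varepsilon+\pi_{\max})J,
$$

where the two terms bound the contributions of unequal and equal outcomes. Substituting into (6) completes the proof. □

The subtraction of $\|a\|^2$ in (6) is small when the noise scale $J/\|a\|^2$ is much larger than $\kappa G$. In that regime, arbitrary gradient-dependent advantages improve on one well-chosen constant by a factor of at most about $\kappa$.

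**Corollary 4 (Comparison with the within-class term).** *Let $d\ge2G$, and suppose $\operatorname{tr}\Sigma_+=\operatorname{tr}\Sigma_-$ at $P$. Every advantage rule with GRPO's expected update under all policies satisfies*

$$
\operatorname{tr}\operatorname{Cov}(T)\ge\frac{c_G}{\kappa}W_G-\|\mathbb E\hat g_G\|^2,\qquad 
c_G=\frac{8(G-1)^{3/2}}{(G+2\sqrt{G-1})^2}.
$$

*In particular, $c_4>0.74$ and $c_8>0.83$.*

*Proof.* Let $t$ be the common trace and let $\rho=1-p^G-q^G$, so that $W_G=t\rho/G$. Since $\tau_\pm\ge t$, Equation (2) gives $J\ge pqt$. By (6),

$$
\mathbb E\|T\|^2\ge\frac{\gamma_G^2J}{\kappa G}\ge\frac{m_G^2}{pq\rho}\cdot\frac{W_G}{\kappa}.
$$

On mixed groups, $h$ lies between $h_0=\sqrt{G-1}/G$ and $h_1=1/2$. Averaging $(h-h_0)(h_1-h)\ge0$ over these groups gives

$$
(h_0+h_1)m_G\ge\mathbb Eh^2+h_0h_1\rho\ge2\sqrt{h_0h_1\rho\,\mathbb Eh^2}.
$$

The binomial identity $\mathbb Eh^2=pq(1-1/G)$ now yields $m_G^2/(pq\rho)\ge c_G$. □

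**Rare collinear groups.** A few nearly singular groups can dominate $\kappa$. Limiting the size of the advantages gives a more stable bound. Let $d\ge 2G$, let $P$ be $G$-independent, and let $T$ be aligned with $G^{-1}\sum_i\mathbb EA_i^2\le\Lambda\gamma^2$. Equation (4) says $\mathbb E[G^{-1}\sum_iA_iy(X_i)]=\gamma\mathbb E[ry]$. Cauchy–Schwarz with the matrix $\Gamma+\eta I$ then gives, for every $\eta>0$ and nonzero centered $y$,

$$
V(T)\ge\frac{(\mathbb E[ry])^2}{\mathbb E[\mathbf y^\top(\Gamma+\eta I)^{-1}\mathbf y]}-\frac{\eta\Lambda}{G}-\|a\|^2.
$$

For $y=r-p$, the statistic in the denominator lies in $[0,G/\eta]$. It depends only on $p$, the rewards, and the Gram matrix of a fresh group.

## 6 Attainment and examples

Call a policy with $N$ outcomes *saturated* if its scores span $N-1$ dimensions. The score identity is then their only linear relation, as in a tabular softmax policy. Let $\Pi$ be the orthogonal projection onto the span of the sampled scores.

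**Proposition 5 (Exact optimum for saturated policies).** *Let $P$ be saturated with support $O$. Any symmetric map on $O^G$ that lies in the span of the sampled scores and has mean $\gamma_Ga$ under $P$ extends to an advantage rule with GRPO's expected update under every policy. Moreover,*

$$
V^*=a^\top(\mathbb E\Pi)^+a-\|a\|^2,
$$

*and (5) holds with equality for a suitable $y$.*

*Proof.* Subtract $\hat g_G$ from the given map and write the difference as $Z=\sum_iw_is_i$. After averaging the weights over permutations, $f(x)=\mathbb E[w_i\mid X_i=x]$ does not depend on $i$. The equation $\mathbb EZ=0$ says $\mathbb E[f(X)s]=0$. Saturation forces $f$ to be a constant $\beta$.

Reveal $X_i$ first and then the other responses in order. The resulting martingale differences give $w_i=\beta+\sum_{j\ne i}D_{ij}$ with $\mathbb E[D_{ij}\mid X_{-j}]=0$. By a dimension count, every centered function on $O$ is linear in the score. Hence $D_{ij}=\langle u_{ij}(x_{-j}),s_j\rangle$ for some vectors $u_{ij}$, and

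$$
Z=\sum_j\Big[\beta s_j+\sum_{i\ne j}s_i\langle u_{ij}(x_{-j}),s_j\rangle\Big].
$$

Set $u_{ij}=0$ outside $O^{G-1}$. This formula remains in the sampled span and has mean zero under every policy. Symmetrizing it and adding $\hat g_G$ gives the extension.

The range of $\mathbb E\Pi$ is the span of all scores and contains $a$. Put $v=(\mathbb E\Pi)^+a$. For an aligned rule, $\gamma\langle a,v\rangle=\mathbb E\langle T,\Pi v\rangle$, while $\mathbb E\|\Pi v\|^2=\langle a,v\rangle$. Thus $\mathbb E\|T\|^2\ge\gamma^2\langle a,v\rangle$. The extension of $\gamma_G\Pi v$ attains this value. Finally, $y=\langle v,s\rangle$ has $z_y=\Pi v$ and gives equality in (5). □

**What the covariance decomposition leaves undetermined.** The four-outcome example of Anonymous (2026) changes the variance while holding the success rate and mean update fixed. The next construction holds every term of that decomposition fixed and changes how much variance can be removed.

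**Proposition 6 (Equal covariances, different optimal variances).** *Fix $G\ge2$. There are policies $P_N$ and $P_N'$ with $p=1/2$ and with the same $\Delta$, $\Sigma_+$, $\Sigma_-$, and score norms. As $N\to\infty$, GRPO's covariance trace tends to $(1-2^{1-G})/G$ for both. Among advantage rules with GRPO's expected update under every policy, the minimum covariance trace tends to zero at $P_N$ and to $4m_G^2/G$ at $P_N'$.*

*Proof.* Let $v_1,\dots,v_N$ be the unit vertices of a centered regular simplex in $\mathbb R^{N-1}$, and put $\delta=1/N$. For an orthogonal matrix $R$, take $2N$ equally likely outcomes. The correct and incorrect outcomes have scores

$$
s_i^+=(\delta,\ v_i,\ \delta v_i),\qquad s_i^-=(-\delta,\ Rv_i,\ -\delta Rv_i).
$$

For every $R$, we have $\Delta=(2\delta,0,0)$, $\|s\|^2=1+2\delta^2$, and

$$
\Sigma_\pm=\frac1{N-1}\begin{pmatrix}0&0&0\\0&I&\pm\delta I\\0&\pm\delta I&\delta^2I\end{pmatrix}.
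$$

Equation (1) gives the limit for GRPO. In any linear relation among the scores, the last two blocks force the coefficients to be constant within each class. The first coordinate forces the two constants to agree. These policies are therefore saturated.

For $P_N$, choose $R=I$. Return $4Nm_G(s_i^+-s_i^-)$ if the first two responses are $s_i^+$ and $s_i^-$, in that order, for some $i$. Otherwise return zero. The event has probability $1/(4N)$ and $s_i^+-s_i^-=2\delta(1,0,v_i)$. The mean is thus $m_G\Delta$, and the second moment is $32m_G^2/N$. Symmetrize and extend using Proposition 5.

For $P_N'$, first take $R$ uniformly at random. The sixth moment of a spherical coordinate gives

$$
\mathbb E\sum_{i,j}\langle v_i,Rv_j\rangle^6\le\frac{15N^2}{(N-1)^3}.
$$

Fix an $R$ whose sum is at most this bound. All cosines between distinct scores then tend to zero uniformly. Also $\pi_{\max}\to0$, $J\to1/4$, and $d=2N-1\ge2G$ for $N>G$. Equation (7) gives $V^*\to1/(4G)$. By Proposition 5, the optimum is attained with GRPO's mean, and multiplication by $\gamma_G^2=16m_G^2$ gives the result. □

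At $G=8$ and $p=1/2$, we have $m_8\approx0.4639$, so the second limit is about 86.8% of GRPO's variance. The rule for $P_N$ succeeds by placing large opposite weights on rare, nearly parallel pairs. The class-conditional covariances do not record whether such pairs exist.

**Both restrictions matter.** With the same $v_i$ and $\delta$, take equally likely correct scores $(v_i+\delta v_1,0)$ and incorrect scores $(-\delta v_1,v_i)$. Here $a=(\delta v_1/2,0)$, and (7) gives $V^*\to1/(4G)$.

Let $U$ project onto the first block. The matrix-baseline estimator $G^{-1}\sum_i(r_iI-U)s_i$ is unbiased under every policy, but it is not an advantage rule. Its summands at this policy are $0$ or $(\delta v_1,0)$, so its variance tends to zero.

Alternatively, assign advantage $1/(1+\delta)$ to the correct outcome indexed by $1$ and zero to all others. This advantage rule is unbiased at the given policy, but it is not aligned. Its covariance trace is at most $1/(2NG)$. Thus neither restriction alone implies Theorem 3.

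## 7 Sampling allocation

A learner can also pool responses across groups and choose where to sample next. Consider finitely many prompts $u$, with policies $P_u$ and fixed weights $\omega_u\ge0$. A procedure draws at most $n_u\ge G$ responses from prompt $u$. After each draw, it may use everything observed to select a prompt or stop. It returns a linear combination $T$ of the drawn scores. Put $n=\sum_un_u$, and write $a_u$, $b_{*,u}$, $J_u$, and $\gamma_{G,u}$ for the quantities of Section 3 at $P_u$.

**Theorem 7 (Joint bound for allocation and advantages).** *Let $d\ge2n$. Suppose that $\mathbb ET=\sum_u\omega_u\mathbb E_{P_u'}\hat g_G$ for every tuple of policies $(P_u')$. At the tuple $(P_u)$, suppose that each $a_u\ne0$, that every set of at most $n$ distinct prompt–outcome pairs has independent scores, and that the distinct scores in every possible run are $\lambda$-separated. If the expected number of draws is $B>0$, then*

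$$
\operatorname{tr}\operatorname{Cov}(T)\ge\frac\lambda B\Big(\sum_u\omega_u\gamma_{G,u}\sqrt{J_u}\Big)^2-\|\mathbb ET\|^2. \tag{9}
$$

*Proof.* Generate all $n$ potential responses in advance. Let $T_0$ be the $\omega$-weighted sum of the GRPO updates on the first $G$ responses of each prompt. Obtain $Z$ by averaging $T-T_0$ over any internal randomness and over permutations within each prompt. Then $Z$ lies in the span of the $n$ scores and has mean zero for every tuple of policies. The polarization argument and Lemma 8 in Appendix A give representation (11) for $Z$.

At prompt $u$, put $y_u=(r-b_{*,u})\|s\|^2/\sqrt{J_u}$. Let $z$ be the minimum-norm vector interpolating these values on all $n$ responses. It exists by independence and is invariant under the permutations above. The proof of Corollary 2, applied to (11), gives $\mathbb E\langle Z,z\rangle=0$. Hence

$$
\mathbb E\langle T,z\rangle=\mathbb E\langle T_0,z\rangle=\sum_u\omega_u\gamma_{G,u}\sqrt{J_u}.
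$$

On the left, replace $z$ by its projection $z'$ onto the span of the scores actually drawn. The argument for (8) bounds $\|z'\|^2$ by $\lambda^{-1}\sum_{\text{drawn}}y_u^2/\|s\|^2$. Given the past and the selected prompt, each new summand has expectation one. Thus $\mathbb E\|z'\|^2\le B/\lambda$, and Cauchy–Schwarz proves (9). □

Apart from the factor $\lambda$, the first term of (9) is the minimum of $\sum_u\omega_u^2\gamma_{G,u}^2J_u/B_u$ over real allocations with $\sum_uB_u=B$. This is the Neyman (1934) allocation value for constant baselines with known gains. When $\lambda$ is close to one and noise dominates the squared mean, adaptive sampling and cross-prompt reweighting together cannot improve much on that value.

## 8 Limitations and Conclusion

The results concern raw on-policy estimators built from rewards and sequence scores. They do not cover token-level advantages, coordinate-wise corrections, dependent sampling, or rules that use exact response probabilities or additional model evaluations. They also exclude rules that accept directional bias or are aligned only on a restricted model family. We do not determine whether the condition $d\ge2G$ can be weakened.

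We have not measured $\kappa$ for a language model. Bound (6) can be vacuous under strong collinearity, and Proposition 6 shows that large improvements can then occur. A variance bound at a fixed policy also does not bound final training accuracy.

Within these limits, equal rewards force equal expected advantages whenever small sets of scores are independent. For diffuse policies with nearly orthogonal scores, further calibration cannot take an aligned rule much beyond the best constant baseline. Assessing the room for improvement requires the geometry of sampled groups, which the within-class covariances do not determine.

## Reproducibility Statement

The paper contains no experiments. Its numerical constants are evaluations of the displayed formulas. The proof of Theorem 1 is in Appendix A, and the other proofs follow their statements.

## A Proof of the characterization

### A.1 Relations and polarization

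Let $S\subset\mathcal X$ be finite and closed under negating the score and flipping the reward. A *relation* on $S$ is a signed measure $\nu$ with $\int s\,d\nu=0$. Its total mass is unrestricted. The relations form a vector space $\mathcal R$.

Counting measure on $S$ is a strictly positive relation. The strictly positive relations therefore form a nonempty open cone in $\mathcal R$, and each is a multiple of a policy. Consequently, a homogeneous polynomial identity that holds for all policies on $S$ holds throughout $\mathcal R$.

In particular, suppose a symmetric map $Z$ on $S^n$ has mean zero under every policy on $S$. Then $\int Z\,d\nu^{\otimes n}=0$ on $\mathcal R$. Substituting $\nu=\sum_jt_j\nu_j$ and extracting the coefficient of $t_1\cdots t_n$ gives

$$
\int Z\,d(\nu_1\otimes\cdots\otimes\nu_n)=0\qquad\text{for all }\nu_1,\dots,\nu_n\in\mathcal R. \tag{10}
$$

In Section 7, $Z$ is symmetric within blocks whose policies vary separately. Applying the same argument to one block at a time again gives (10).

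### A.2 Estimators of zero in the sampled span

**Lemma 8.** *Let $d\ge2n$ and let $O\subset\mathcal X$ be finite. There is a finite $S\supseteq O$, closed as above and with scores spanning $\mathbb R^d$, with the following property. If $Z:S^n\to\mathbb R^d$ satisfies (10) and $Z(x)\in\operatorname{span}\{s_1,\dots,s_n\}$ for all $x$, then on $O^n$*

$$
Z(x)=\sum_j\big[\beta_j(x_{-j})s_j+C_j(x_{-j})s_j\big], \tag{11}
$$

*where $\beta_j$ is scalar and $\operatorname{range}C_j(x_{-j})\subseteq\operatorname{span}\{s_i:i\ne j\}$.*

*Proof.* Identify an auxiliary vector $e$ with the outcome $(0,e)$, and write $[x]$ for the unit mass at $x$.

*Step 1: auxiliary bases and planes.* For each position $j$, choose a basis $e_{j1},\dots,e_{jd}$, with coordinate functions $c_{jk}$. For $x=(r,s)\in O$, define the relation

$$
D_j^x=[x]-\sum_kc_{jk}(s)[e_{jk}].
$$

Put $t_k=\sum_{l\le k}c_{jl}(s)e_{jl}$, so that $t_0=0$ and $t_d=s$. Let $\mu_0=0$, $\mu_d=[x]$, and $\mu_k=[t_k]$ for $0<k<d$. Then

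$$
D_j^x=\sum_{k=1}^d\big(\mu_k-\mu_{k-1}-c_{jk}(s)[e_{jk}]\big). \tag{12}
$$

Each summand is a relation whose scores lie in $\operatorname{span}\{t_{k-1},e_{jk}\}$. Call these finitely many subspaces, as $x$ and $k$ vary, the *planes of position $j$*. They have dimension at most two and depend only on $O$ and basis $j$. Every score from $O$ and every $e_{jk}$ lies in one of them.

Let $\mathcal H_j$ consist of the sums of one plane from each position other than $j$. Each $H\in\mathcal H_j$ has dimension at most $2n-2\le d-2$ and does not depend on basis $j$. If all basis vectors are independent standard Gaussians, then almost surely

$$
e_{jk}\text{ and }e_{jl}\text{ are linearly independent modulo }H
\quad\text{for all }j,\ k\ne l,\ H\in\mathcal H_j. \tag{13}
$$

Fix bases with this property. Let $S$ contain $O$, the basis vectors, the partial sums, and the sums $e_{jk}+e_{jl}$. Close it under score negation and reward flips.

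*Step 2: all basis vectors receive the same coefficient.* Suppose position $j$ holds a vector $e$ outside the span of the scores in the other positions $x'$. There is then a unique scalar $w_j(e;x')$ such that $Z\equiv w_j(e;x')\,e$ modulo that span. For $x_{-j}\in O^{n-1}$, define

$$
f_{jk}(x_{-j})=\int w_j(e_{jk};\cdot)\ d\bigotimes_{i\ne j}D_i^{x_i}.
$$

The integrand is defined by (13). We claim that $f_{jk}$ does not depend on $k$.

Expand each $D_i^{x_i}$ using (12), and select one summand $\nu_i$ for each $i\ne j$. Let $H\in\mathcal H_j$ be the sum of their planes. For an auxiliary vector $e\notin H$, put $F(e)=\int w_j(e;\cdot)\,d\bigotimes_{i\ne j}\nu_i$. Take $e=e_{jk}$ and $e'=e_{jl}$ with $k\ne l$, and apply (10) with

$$
\nu_j=[e+e']-[e]-[e'].
$$

All scores in the other positions lie in $H$, so

$$
\big(F(e+e')-F(e)\big)e+\big(F(e+e')-F(e')\big)e'\in H.
$$

By (13), $F(e)=F(e')$. Summing over the selected summands proves the claim. Write $\beta_j(x_{-j})$ for the common value of the $f_{jk}$.

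*Step 3: expansion.* Fix $x\in O^n$. For $I\subseteq\{1,\dots,n\}$ and $\mathbf k\in\{1,\dots,d\}^I$, let $x^{I,\mathbf k}$ replace $x_i$ by $e_{ik_i}$ for each $i\in I$. Applying (10) to the relations $D_i^{x_i}$ gives

$$
0=Z(x)+\sum_{I\ne\varnothing}(-1)^{|I|}\sum_{\mathbf k}\Big(\prod_{i\in I}c_{ik_i}(s_i)\Big)Z(x^{I,\mathbf k}). \tag{14}
$$

By (13), each inserted basis vector lies outside the span of all other entries. Its coefficient in any expansion of $Z(x^{I,\mathbf k})$ in the entries' scores is therefore the corresponding $w_j$. Hence

$$
Z(x^{I,\mathbf k})=\sum_{j\in I}w_j\big(e_{jk_j};x^{I,\mathbf k}_{-j}\big)e_{jk_j}+Y_{I,\mathbf k},
$$

where $Y_{I,\mathbf k}$ depends only on $(x_i)_{i\notin I}$ and lies in $\operatorname{span}\{s_i:i\notin I\}$.

Substitute this into (14). For fixed $j$, the terms containing $w_j$ sum to

$$
-\sum_kc_{jk}(s_j)f_{jk}(x_{-j})e_{jk}=-\beta_j(x_{-j})s_j.
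$$

Assign each remaining term, indexed by $(I,\mathbf k)$, to position $j=\min I$. It is linear in $s_j$, otherwise depends only on $x_{-j}$, and takes values in $\operatorname{span}\{s_i:i\ne j\}$. The terms assigned to $j$ thus sum to $-C_j(x_{-j})s_j$ for a matrix with the required range. Rearranging (14) gives (11). □

### A.3 Proof of Theorem 1

Let $T$ be aligned, and take $S$ from Lemma 8 with $n=G$. On $\mathcal R$, define

$$
M(\nu)=\int T\,d\nu^{\otimes G},\qquad a(\nu)=\int rs\,d\nu.
$$

Alignment gives $M_ka_l=M_la_k$ for all coordinates $k,l$ at every policy on $S$. By Section A.1, these are polynomial identities on $\mathcal R$.

The linear map $a$ is onto $\mathbb R^d$, because the relation $[(1,s)]-[(0,s)]$ maps to $s$. Thus $a_1$ and $a_2$ are nonproportional linear forms. The identity $M_1a_2=M_2a_1$ shows that $a_1$ divides $M_1$. Writing $M_1=\Phi a_1$ and using the other identities gives $M=\Phi a$, with $\Phi$ homogeneous of degree $G-1$.

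Extend $\Phi$ to all signed measures on $S$ by composing with a linear projection onto $\mathcal R$. Its coefficients define a symmetric function $\alpha$ with $\Phi(\nu)=\int\alpha\,d\nu^{\otimes(G-1)}$. The map

$$
Z(x)=T(x)-\frac1G\sum_j\alpha(x_{-j})r_js_j
$$

is symmetric, lies in the sampled span, and has mean zero under every policy on $S$. It therefore satisfies (10), and Lemma 8 gives (11). Averaging (11) over permutations makes its coefficients permutation invariant and independent of $j$, while preserving the range condition. Absorbing signs and the factor $G$ gives (3).

Conversely, given (3), set $\alpha$, $b$, and $C$ to zero outside $O^{G-1}$. The resulting map is an advantage rule on $\mathcal X^G$. Under any policy $P'$, independence and the score identity make the $b$ and $C$ terms vanish in expectation. Its mean is $(\mathbb E_{P'}\alpha)\,a(P')$, so it is aligned. □
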